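\documentclass[a4paper,12pt]{article}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\usepackage{amsthm,amsmath,amssymb,fullpage}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{ex}{Example}
\newtheorem{remark}{Remark}

\newcommand{\prob}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\PR}{\mathrm{pr}}
\newcommand{\EX}{\mathrm{ex}}
\newcommand{\CO}{\mathrm{co}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dev}{\mathrm{dev}}
\newcommand{\chisq}{\mathsf{ChiSq}}
\newcommand{\pois}{\mathsf{Pois}}

\title{Profiling over the whole nuisance space: exact contours and the efficiency of marginal inferential models}
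\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An inferential model (IM) can eliminate a nuisance parameter by extension or by profiling, and the possibilistic Bernstein--von Mises theorem of Martin and Williams ranks profiling first. That theorem confines the nuisance parameter to a compact set, whereas finite-sample validity requires the whole space. Does the ranking hold for the valid IM? We show that it can be reversed in textbook models. For $d$ gamma means with an unknown common shape, we find the profile-based contour in closed form at every sample size. For a single sample it is the relative profile likelihood raised to the power $1-1/n$. Its limit has $2d$ degrees of freedom instead of $d$, so it beats extension only if nuisance parameters outnumber interest parameters, and it is strictly dominated by a valid and efficient conditional IM. For a scalar canonical parameter of an exponential family on a finite sample space, we prove that profiling is efficient if and only if the parameter remains identifiable at every vertex of the nuisance polytope. In the Hardy--Weinberg problem, extension wins at every confidence level.
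\end{abstract}

\section{Introduction}
\label{S:intro}

\citet{basu1977} counted the elimination of nuisance parameters among the major problems of statistics. The inferential model (IM) framework \citep{imbasics, martin2023} has two general solutions to it, both exactly valid at every sample size. {\em Extension} calibrates the relative likelihood and then maximizes over the nuisance parameter. {\em Profiling} maximizes first, and then calibrates against the least favorable nuisance value. \citet{mw2025} proved Bernstein--von Mises theorems for both. The two limits are chi-square tail probabilities of the same quadratic form. The degrees of freedom are the dimension of the interest parameter for profiling, and the dimension of the full parameter for extension. The comparison has since been regarded as resolved in favor of profiling; see \citet{raner2026}, who adds finite-sample numerical evidence.

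In those theorems, however, the least favorable value is sought in a compact set containing the truth, a restriction motivated by consistency of the maximum likelihood estimator. The validity guarantee belongs to the unrestricted contour. So one version of the profile-based IM is known to be valid and another is known to be efficient. We ask whether the valid one is efficient and, if not, whether it at least beats extension.

We answer these questions in two classes of models. The first contains the gamma mean problem, a leading example in both \citet{martin2023} and \citet{mw2025}. There the profile-based IM is computed by Monte Carlo and put forward as the best exactly valid solution available. Theorem~\ref{thm:gamma} gives its contour in closed form, for any number of groups, by showing that shape zero is least favorable at all sample sizes and all levels. The degrees of freedom double, so profiling ties with extension for one mean and loses for several. Theorem~\ref{thm:cond} shows that it is inadmissible at every sample size. The second class consists of all exponential families on finite sample spaces with a scalar canonical interest parameter. Theorem~\ref{thm:finite} characterizes efficiency there by a combinatorial condition, which fails for log odds ratios and logistic regression slopes. In both classes the limit of the extension-based contour is unaffected by removing the compactness restriction.

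It is well known that remote nuisance values can determine the size of a test \citep{dufour1997, ag2009}. For the gamma mean, \citet{grice1980} found small-shape limits for certain approximate tests, and \citet{jensen1986} studied the similar test based on the conditioning that we use in Theorem~\ref{thm:cond}. A small-shape limit bounds the profile-based contour from below, and our contribution is the matching finite-sample upper bound. For discrete data, the sizes of particular chi-square and likelihood ratio tests were examined by \citet{loh1989}, \citet{lohyu1993}, and \citet{kang2004}. The idea that small expected counts inflate the size comes from that literature. We know of no earlier characterization of the models in which this happens.

\section{Background}
\label{S:background}

\subsection{Two marginal inferential models}

Let $X^n=(X_1,\ldots,X_n)$ be iid from $\prob_\Theta$, where $\Theta \in \TT \subseteq \RR^D$. Split the parameter as $\theta=(\phi,\lambda)$, with interest parameter $\phi \in \RR^d$ and nuisance parameter $\lambda \in \LL$, and write $\Theta=(\Phi,\Lambda)$ for the true value. From the likelihood $L_{x^n}$, form
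\[ R(x^n,\theta)=\frac{L_{x^n}(\theta)}{\sup_\vartheta L_{x^n}(\vartheta)} \quad\text{and}\quad R^\PR(x^n,\phi)=\sup_{\lambda \in \LL} R\{x^n,(\phi,\lambda)\}. \]
The joint IM has contour $\pi_{x^n}(\theta)=\prob_\theta\{R(X^n,\theta) \le R(x^n,\theta)\}$, and the two marginal contours are
\begin{align}
\pi^\EX_{x^n}(\phi) &= \sup_{\lambda \in \LL} \pi_{x^n}(\phi,\lambda), \label{eq:ex} \\
\pi^\PR_{x^n}(\phi) &= \sup_{\lambda \in \LL} \prob_{\phi,\lambda}\{R^\PR(X^n,\phi) \le R^\PR(x^n,\phi)\}. \label{eq:pr}
\end{align}
Neither depends on how the nuisance parameter is coordinatized. Both are {\em valid}: for every $\Theta$ and $\alpha$, the contour at $\Phi$ is at most $\alpha$ with probability at most $\alpha$.

Put $\W_n(\theta)=-2\log R(X^n,\theta)$ and $W_n(\phi)=-2\log R^\PR(X^n,\phi)$. Then
\begin{equation}
\label{eq:H}
\pi^\PR_{X^n}(\phi)=H_n^\phi\{W_n(\phi)\}, \quad\text{where}\quad H_n^\phi(w)=\sup_{\lambda \in \LL}\prob_{\phi,\lambda}\{W_n(\phi) \ge w\}.
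\end{equation}
Let $F_k$ be the $\chisq(k)$ distribution function, $\bar F_k=1-F_k$, and $\phi_n^z=\Phi+n^{-1/2}z$.

\begin{defn}
A marginal contour $\varpi_{X^n}$ has {\em $k$ degrees of freedom} at $\Theta$ if
\[ \varpi_{X^n}(\phi_n^z)-\bar F_k\{W_n(\phi_n^z)\} \to 0 \quad \text{in $\prob_\Theta$-probability}, \]
uniformly for $z$ in compact sets. It is {\em efficient} at $\Theta$ if this holds with $k=d$.
\end{defn}

In regular models, $W_n(\phi_n^z)$ merges locally uniformly with the usual quadratic form in the efficient Fisher information. So Theorems~2 and~3 of \citet{mw2025} say that, when $\LL$ in \eqref{eq:ex} and \eqref{eq:pr} is replaced by a compact neighborhood of $\Lambda$, profiling has $d$ degrees of freedom and extension has $D$. We use the unrestricted definitions, so nothing below conflicts with those theorems.

\subsection{Extension needs no compactness}

\begin{prop}
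\label{prop:ex}
Consider a full, minimal exponential family with open natural parameter space, and suppose that
\begin{equation}
\label{eq:tail}
\sup_{\theta \in \TT}\prob_\theta\{\W_n(\theta) \ge \epsilon n\} \to 0 \quad \text{for every $\epsilon>0$}.
\end{equation}
Then $\sup_\phi|\pi^\EX_{X^n}(\phi)-\bar F_D\{W_n(\phi)\}| \to 0$ in $\prob_\Theta$-probability. In particular, extension has $D$ degrees of freedom.
\end{prop}

All proofs are in Appendix~\ref{S:proofs}, where \eqref{eq:tail} is verified for the two classes of models below. The reason for the result is that a remote $\lambda$ enters \eqref{eq:ex} together with its poor fit to the observed data. By contrast, the function $H_n^\phi$ in \eqref{eq:H} does not involve the observed data, so consistency has no bearing on it.

\section{Gamma means}
\label{S:gamma}

\subsection{Setup}

Let $X_i=(X_{i1},\ldots,X_{im})$ have independent gamma coordinates with means $\mu_1,\ldots,\mu_m$ and a common shape $a>0$. This is the balanced gamma one-way layout, with $D=m+1$. The interest parameter is $\phi=(\mu_1,\ldots,\mu_d)$ for some $1 \le d \le m$, and $m=d=1$ is the gamma mean problem. Assume $n \ge 2$, and put
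\[ N=mn, \qquad \nu=N-m, \qquad \delta(y)=y-1-\log y, \qquad g(a)=a\log a-a-\log\Gamma(a). \]
With $\bar X_j$ the mean of group $j$, define
\[ S=\frac1N\sum_{i,j}\log\frac{\bar X_j}{X_{ij}}, \qquad V=\frac1m\sum_{j \le d}\delta(\bar X_j/\mu_j), \qquad T=S+V. \]
We discard the null set on which $S=0$. Maximized over the nuisance means, the log-likelihood is $N\{g(a)-aT\}$ plus a function of the data. The derivative $g'$ is a decreasing bijection of $(0,\infty)$, whose inverse we denote by $\hat a$. Since $s \mapsto \sup_a\{g(a)-as\}$ has derivative $-\hat a(s)$,
\begin{equation}
\label{eq:Rpr}
R^\PR(X^n,\phi)=\exp\Bigl\{-N\int_S^T \hat a(s)\,ds\Bigr\}.
\end{equation}
The distribution of this statistic depends on $a$.

\subsection{Main results}

Write $\mathsf{B}_{\nu,d}$ for the $\mathsf{Beta}(\nu,d)$ distribution function.

\begin{thm}[Exact contour]
\label{thm:gamma}
For every $n \ge 2$, every sample, and every $\phi$,
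\[ \pi^\PR_{x^n}(\phi)=\mathsf{B}_{\nu,d}\bigl\{R^\PR(x^n,\phi)^{1/N}\bigr\}. \]
The supremum in \eqref{eq:pr} is approached as $a \to 0$. In particular, for the gamma mean problem,
\begin{equation}
\label{eq:power}
\pi^\PR_{x^n}(\phi)=R^\PR(x^n,\phi)^{1-1/n}.
\end{equation}
\end{thm}

\begin{cor}
\label{cor:gamma}
At every $\Theta$, profiling has $2d$ degrees of freedom and extension has $D$. Hence profiling is asymptotically tighter than extension if $d<D-d$, equivalent to it if $d=D-d$, and wider at every level if $d>D-d$. It is never efficient.
\end{cor}

The loss is not forced by validity. Regard $T=T(X^n,\phi)$ as a function of $\phi$, and define
\[ \pi^\CO_{x^n}(\phi)=\prob_{\phi,\lambda}\bigl\{R^\PR(X^n,\phi) \le R^\PR(x^n,\phi) \mid T(X^n,\phi)=T(x^n,\phi)\bigr\}. \]
This does not depend on $\lambda$. For $m=1$ it is the usual conditioning on the statistic that is sufficient for the shape when the mean is fixed \citep{jensen1986}.

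\begin{thm}[Inadmissibility]
\label{thm:cond}
The contour $\pi^\CO$ is valid, equals 1 at the maximum likelihood estimator $\hat\phi$, and is efficient at every $\Theta$. For every $n \ge 2$ and every sample,
\[ \pi^\CO_{x^n}(\phi)<\pi^\PR_{x^n}(\phi) \quad \text{for all $\phi \ne \hat\phi$}. \]
\end{thm}

Both theorems rest on Lemma~\ref{lem:key}, which bounds from below the rate at which the sublevel sets of $S$ grow in volume.

\subsection{Illustrations}

\begin{ex}
For the gamma mean, \eqref{eq:power} gives the 95\% interval
\[ \{\phi: W_n(\phi)<2n(n-1)^{-1}\log 20\}, \]
which needs no simulation. Its coverage has infimum exactly $0.95$ for each $n$. In large samples it is $(5.99/3.84)^{1/2} \approx 1.25$ times as long as the efficient interval, whatever the true shape. At $n=30$, the contour equals $0.156$ at the points where $\bar F_1\{W_n(\phi)\}=0.05$. The close agreement with a one-degree-of-freedom curve that \citet[Example~6]{mw2025} report at this sample size is what one would expect from a numerical search over moderate shapes. Similarly, the advantage over extension seen in the simulations of \citet[Example~5.3]{raner2026} cannot persist to first order when the supremum is unrestricted.
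\end{ex}

\begin{ex}
When all $m \ge 2$ means are of interest, extension wins. For $m=d=5$, the limiting 95\% thresholds for $W_n$ are $18.31$ for profiling, $12.59$ for extension, and $11.07$ for conditioning. The profile-based region has about $2.5$ times the volume of the extension-based one.
\end{ex}

\subsection{Technical remarks}

\begin{remark}[The cost of truncation]
Suppose that the supremum in \eqref{eq:pr} is restricted to a fixed compact set of shapes. The critical value for $W_n$ then tends to $F_d^{-1}(1-\alpha)$. By Theorem~\ref{thm:gamma}, the worst-case coverage over all shapes tends to $F_{2d}\{F_d^{-1}(1-\alpha)\}$. This is $0.853$ for a nominal 95\% interval for one mean.
\end{remark}

\begin{remark}[Data-dependent truncation]
Validity can be kept by maximizing over a $1-\beta$ confidence set for $\lambda$ and adding $\beta$, as proposed by \citet{bb1994} and \citet{silvapulle1996}. Our results show that the choice between such a device and \eqref{eq:pr} affects the first-order limit.
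\end{remark}

\section{Finite sample spaces}
\label{S:finite}

\subsection{Setup}

Let $\XX$ be finite, and consider the minimal exponential family
\[ p_{\phi,\lambda}(x) \propto c(x)\exp\{\phi\,t(x)+\lambda^\top u(x)\}, \qquad \phi \in \RR, \quad \lambda \in \RR^{D-1}, \]
where $c>0$ and $D \ge 2$. The model is regular, its log-density is globally Lipschitz in the parameter, and the maximum likelihood estimator is consistent. So compactness of the nuisance space is the only hypothesis of \citet{mw2025} being dropped.

Call the convex hull of $u(\XX)$ the {\em nuisance polytope}. When $\lambda$ diverges in a generic direction, the distribution concentrates on $u^{-1}(v)$ for a vertex $v$ of this polytope. The following condition says that $\phi$ is identifiable in each of these limits:
\begin{equation}
\text{for every vertex $v$, the function $t$ is non-constant on $u^{-1}(v)$.} \tag{V}\label{eq:V}
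\end{equation}

\subsection{Main result}

\begin{thm}[Characterization of efficiency]
\label{thm:finite}
Extension has $D$ degrees of freedom at every $\Theta$. Profiling is efficient at every $\Theta$ if \eqref{eq:V} holds, and at no $\Theta$ if it fails. More precisely:
\begin{itemize}
\item[(a)] If \eqref{eq:V} holds, then $\sup_{\lambda,w}|\prob_{\phi,\lambda}\{W_n(\phi) \ge w\}-\bar F_1(w)| \to 0$, locally uniformly in $\phi$.
\item[(b)] If \eqref{eq:V} fails, then for each $\Phi$ there is a function $H_*$ such that $\liminf_n H_n^{\phi_n}(w) \ge H_*(w)$ for all $w>0$ and all $\phi_n \to \Phi$, and
\[ \limsup_{w \to \infty} H_*(w)/\bar F_1(w)=\infty. \]
\item[(c)] If $u$ is one-to-one, then \eqref{eq:V} fails, and $H_*$ can be taken to satisfy
\begin{equation}
\label{eq:poisson}
H_*(2\tau) \ge e^{-\tau}+\prob\{\pois(\tau)>e\tau\}, \qquad \tau>0.
\end{equation}
\end{itemize}
\end{thm}

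The right-hand side of \eqref{eq:poisson} is right-continuous, strictly exceeds $\bar F_2(2\tau)=e^{-\tau}$, and equals 1 for $\tau<1/e$. Together with \eqref{eq:H} and the monotonicity of $H_n^\phi$, this gives the following.

\begin{cor}
\label{cor:reverse}
Let $D=2$ and let $u$ be one-to-one. For each $\alpha \in (0,1)$ there is an $\eta>0$ such that, with $\prob_\Theta$-probability tending to 1, simultaneously for $z$ in any given compact set,
\begin{align*}
\pi^\EX_{X^n}(\phi_n^z)>\alpha \quad&\Longrightarrow\quad W_n(\phi_n^z) \le 2\log(1/\alpha)+\eta, \\
W_n(\phi_n^z) \le 2\log(1/\alpha)+2\eta \quad&\Longrightarrow\quad \pi^\PR_{X^n}(\phi_n^z)>\alpha.
\end{align*}
Also, for any $w<2/e$, the profile-based contour tends to 1 uniformly over those $z$ in the compact set with $W_n(\phi_n^z) \le w$.
\end{cor}

Thus extension gives asymptotically shorter intervals at every level. The profile-based contour develops a flat top, reaching at least $(2/e)^{1/2} \approx 0.86$ standard errors on each side of the estimate, so it has no chi-square limit of any degrees of freedom.

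\subsection{Illustrations}

\begin{ex}
For genotype data at a locus with two alleles, take $\XX=\{0,1,2\}$, $c=(1,2,1)$, $u(x)=x$, and $t(x)=1(x=1)$. Then $\phi=\log[p(1)/\{4p(0)p(2)\}^{1/2}]$ measures the departure from Hardy--Weinberg equilibrium. Corollary~\ref{cor:reverse} applies, even when both alleles are common in the population sampled.
\end{ex}

\begin{ex}
Consider logistic regression of a binary $y$ on a covariate $\xi$ with an unknown distribution on a finite set. For the slope, $t=\xi y$, and $u$ consists of $y$ and indicators of the covariate values. Since $u$ is one-to-one, part (c) applies. A binary covariate gives the log odds ratio of a $2 \times 2$ table.
\end{ex}

\begin{ex}
In the Ising model on a ring of $k \ge 3$ sites, $\XX=\{-1,1\}^k$. Let the external field be of interest and the coupling be the nuisance, so that $t(x)=\sum_i x_i$ and $u(x)=\sum_i x_ix_{i+1}$. If $k$ is odd, the map $x \mapsto -x$ preserves $u$ and always changes $t$. If $k$ is even, $t$ vanishes at both minimizers of $u$. So profiling is efficient exactly when $k$ is odd.
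\end{ex}

\section{Conclusion}

The limit of the extension-based IM is determined by the model near the true parameter, under the mild condition \eqref{eq:tail}. The limit of the valid profile-based IM depends on the entire nuisance space, and neither strategy dominates the other. For gamma means the dependence can be computed exactly, and conditioning removes its cost. On finite sample spaces, efficiency is decided at finitely many vertices.

When \eqref{eq:V} fails, we have bounded the limiting contour from below but have not identified it. We also leave open the analogue of \eqref{eq:V} for vector or non-canonical interest parameters, such as the median lethal dose.

\appendix

\section{Technical details}
\label{S:proofs}

Auxiliary notation is local to each subsection.

\subsection{Proof of Proposition~\ref{prop:ex}}

Use the natural parametrization, and let $B \subset \TT$ be a closed ball centered at $\Theta$. Along any convergent sequence $\theta_n$ in $B$, the central limit theorem for the canonical statistic and a Taylor expansion show that $\W_n(\theta_n) \to \chisq(D)$ in distribution under $\prob_{\theta_n}$. By P\'olya's theorem and compactness, $\pi_{X^n}(\theta)-\bar F_D\{\W_n(\theta)\} \to 0$ uniformly on $B$.

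By the law of large numbers there is an $\epsilon>0$ such that, with probability tending to 1, $\log L_{X^n}(\Theta)-\log L_{X^n}(\theta) \ge \epsilon n$ on the boundary of $B$. By concavity, the same bound then holds outside $B$. There $\W_n(\theta) \ge 2\epsilon n$, so both $\pi_{X^n}(\theta)$ and $\bar F_D\{\W_n(\theta)\}$ vanish uniformly, the former by \eqref{eq:tail}. The two functions therefore merge uniformly on $\TT$. Take suprema over $\lambda$ and use $\inf_\lambda\W_n(\phi,\lambda)=W_n(\phi)$. \qed

\subsection{Proofs of Theorems~\ref{thm:gamma} and~\ref{thm:cond} and Corollary~\ref{cor:gamma}}

Binet's formula for the digamma function states that
\begin{equation}
\label{eq:binet}
g'(a)=\int_0^\infty r(x)e^{-ax}\,dx, \qquad r(x)=\frac{1}{1-e^{-x}}-\frac1x.
\end{equation}
The function $r$ increases from $1/2$ to $1$ and is concave. Indeed, with $y=x/2$,
\[ 4r'(x)=y^{-2}-\sinh^{-2}y>0, \qquad 4r''(x)=\cosh y/\sinh^3y-y^{-3}<0. \]
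The last inequality follows by comparing the power series of $\sinh^3y$ and $y^3\cosh y$, because $(3^l-3)/4 \ge l(l-1)(l-2)$ for odd $l$, strictly for $l \ge 7$.

Let $E$ denote a standard exponential variable. By \eqref{eq:binet}, $ag'(a)=\E\,r(E/a)$ and $0<-g''(a)<a^{-2}$. Hence $s\hat a(s)>1/2$, and $s\hat a(s) \to 1$ as $s \to \infty$. Define
\[ \rho(s)=\exp\int_1^s\hat a(v)\,dv \quad\text{and}\quad U=\rho(S)/\rho(T). \]
Then $U=R^\PR(X^n,\phi)^{1/N}$ by \eqref{eq:Rpr}. The function $\rho$ is increasing with $\rho(0+)=0$, and it is concave because $\rho''/\rho=\hat a^2+1/g''(\hat a)<0$.

\begin{lem}
\label{lem:density}
The pair $(S,V)$ has density proportional to $e^{-Na(s+v)}k(s)h(v)$, where $k$ and $h$ are positive, continuous on $(0,\infty)$, and free of the parameters. They have the following properties.
\begin{itemize}
\item[(i)] $h$ does not depend on $n$, the ratio $h(v)/v^{d-1}$ is non-increasing, and $h(v)/v^{d/2-1}$ has a finite positive limit as $v \to 0$.
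\item[(ii)] $K(s)=\int_0^sk$ is log-concave.
\item[(iii)] With $\sigma(x)=Nr(Nx)-mr(mx)$,
\begin{equation}
\label{eq:conv}
sk(s)=\int_0^s\sigma(x)k(s-x)\,dx, \qquad sK(s)=\int_0^s\{1+\sigma(x)\}K(s-x)\,dx.
\end{equation}
\end{itemize}
\end{lem}

\begin{proof}
Put $y_j=\log(\bar X_j/\mu_j)$ and $z_{ij}=\log X_{ij}-n^{-1}\sum_l\log X_{lj}$. Then $z$ ranges over a $\nu$-dimensional linear space, and
\[ S=\frac1m\sum_j\log\Bigl(\frac1n\sum_ie^{z_{ij}}\Bigr), \qquad V=\frac1m\sum_{j \le d}\delta(e^{y_j}). \]
The map $(\log X_{ij}) \mapsto (z,y)$ is an affine map followed by a shear, so its Jacobian is constant. Up to a factor free of the parameters, the density of $(z,y)$ is therefore
\begin{equation}
\label{eq:zy}
\exp\Bigl\{Ng(a)-NaS(z)-na\sum_{j \le m}\delta(e^{y_j})\Bigr\}.
\end{equation}
Let $K(s)$ be the volume of $\{z: S \le s\}$, and let $J(v)$ be the volume of $\{(y_1,\ldots,y_d): V \le v\}$. Both $S$ and $V$ are smooth, convex, and coercive, and each has a non-degenerate minimum of 0 at the origin as its only critical point. So $k=K'$ and $h=J'$ are positive and continuous, and $(S,V)$ has the stated density. The Morse lemma gives the behavior of $h$ at 0.

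By the Brunn--Minkowski inequality, $K^{1/\nu}$ and $f=J^{1/d}$ are concave. The first fact gives (ii). The second shows that $h(v)/v^{d-1}=d\{f(v)/v\}^{d-1}f'(v)$ is non-increasing.

Integrate \eqref{eq:zy}, using $\int\exp\{-na\,\delta(e^y)\}\,dy=e^{-g(na)}$. With $b=Na$, the Laplace transform $\mathcal{L}(b)$ of $k$ is a constant times $\exp\{mg(b/m)-Ng(b/N)\}$. By \eqref{eq:binet},
\begin{equation}
\label{eq:laplace}
-\mathcal{L}'(b)/\mathcal{L}(b)=g'(b/N)-g'(b/m)=\int_0^\infty\sigma(x)e^{-bx}\,dx.
\end{equation}
The transform of $K$ is $\mathcal{L}(b)/b$, whose negative logarithmic derivative is the transform of $1+\sigma$. Uniqueness of Laplace transforms and continuity give \eqref{eq:conv}.
\end{proof}

\begin{lem}
\label{lem:key}
For every $s>0$, the number $b=k(s)/K(s)$ satisfies
\[ b \ge \nu\,\hat a(s) \quad\text{and}\quad s \le g'(b/N)+1/b. \]
\end{lem}

\begin{proof}
We need two facts about $\sigma$. First, it is the derivative of the convex function $\log\sum_{l=0}^{n-1}e^{lmx}$, so it increases from $\sigma(0+)=\nu/2$. Second, $Nx$ is the average of $mx$ and $(N+m)x$ with weights $m/N$ and $\nu/N$. As $r$ is concave and increasing,
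\begin{equation}
\label{eq:sigma}
\sigma(x) \ge \nu\,r\{(N+m)x\} \ge \nu\,r\{(\nu+2)x\}.
\end{equation}

Let $Y$ have density $k(s-y)/K(s)$ on $(0,s)$, so that $\prob(Y>y)=K(s-y)/K(s)$. Let $\eta=\E Y$, and let $Y^*$ have density $\prob(Y>y)/\eta$. The identities \eqref{eq:conv} become
\[ sb=\E\,\sigma(Y) \quad\text{and}\quad s/\eta=1+\E\,\sigma(Y^*). \]
The ratio of the density of $Y$ to that of $Y^*$ is proportional to $(k/K)(s-y)$, which is non-decreasing in $y$ by log-concavity. Hence $\E\,\sigma(Y^*) \le \E\,\sigma(Y)=sb$. Put $c=b/\nu$. Since $sb \ge \nu/2$, we have $s/\eta \le 1+sb \le (\nu+2)sc$, that is,
\begin{equation}
\label{eq:mean}
(\nu+2)\eta \ge 1/c.
\end{equation}

The function $\log\prob(Y>y)+y/\eta$ is concave and vanishes at 0. So the difference $\Delta(y)=\prob(Y>y)-e^{-y/\eta}$ is first non-negative and then non-positive, and its integral over $(0,\infty)$ is zero. For $f(y)=r\{(\nu+2)y\}$, whose derivative is decreasing, it follows that
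\[ \E f(Y)-\E f(\eta E)=\int_0^\infty f'(y)\Delta(y)\,dy \ge 0. \]
Combining this with \eqref{eq:sigma} and \eqref{eq:mean} gives
\[ sc=\nu^{-1}\E\,\sigma(Y) \ge \E\,r\{(\nu+2)Y\} \ge \E\,r\{(\nu+2)\eta E\} \ge \E\,r(E/c)=c\,g'(c). \]
Thus $g'(c) \le s$, so $c \ge \hat a(s)$, which is the first claim.

For the second, log-concavity gives $K(s-x) \le K(s)e^{-bx}$. Insert this in the second identity of \eqref{eq:conv}, and use \eqref{eq:laplace} and $g'>0$.
\end{proof}

\begin{lem}
\label{lem:cond}
For all $t>0$ and $x \in (0,1)$, we have $\prob(U \le x \mid T=t)<\mathsf{B}_{\nu,d}(x)$.
\end{lem}

\begin{proof}
Let $\omega(s)=\{\rho(t)-\rho(s)\}^{d-1}$, a non-increasing function, and let $K_0=\rho^\nu$. Define three distribution functions on $(0,t)$ by
\[ dG_2 \propto h(t-s)\,dK(s), \qquad dG_1 \propto \omega(s)\,dK(s), \qquad dG_0 \propto \omega(s)\,dK_0(s). \]
By Lemma~\ref{lem:density}, $G_2$ is the conditional distribution function of $S$ given $T=t$. A change of variables gives $G_0(s)=\mathsf{B}_{\nu,d}\{\rho(s)/\rho(t)\}$. So it suffices to show that $G_2<G_1 \le G_0$ on $(0,t)$.

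The ratio $dG_2/dG_1$ is proportional to
\[ \frac{h(t-s)}{(t-s)^{d-1}}\Bigl\{\frac{t-s}{\rho(t)-\rho(s)}\Bigr\}^{d-1}. \]
The first factor is non-decreasing and unbounded in $s$, by Lemma~\ref{lem:density}(i). The second is non-decreasing because $\rho$ is concave. A non-constant, non-decreasing ratio of positive densities gives $G_2<G_1$ throughout $(0,t)$.

By Lemma~\ref{lem:key}, $K/K_0$ is non-decreasing. Fix $s$, and rescale $K_0$ so that $K_0(s)=K(s)$. Then $K \le K_0$ on $(0,s)$ and $K \ge K_0$ on $(s,t]$. Integration by parts gives
\begin{align*}
\int_0^s\omega\,d(K-K_0) &= \int_0^s(K-K_0)\,d(-\omega) \le 0, \\
\int_s^t\omega\,d(K-K_0) &= \omega(t-)\{K(t)-K_0(t)\}+\int_s^t(K-K_0)\,d(-\omega) \ge 0.
\end{align*}
Hence $G_1(s) \le G_0(s)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gamma}]
Averaging Lemma~\ref{lem:cond} over $T$ shows that $\prob(U \le x) \le \mathsf{B}_{\nu,d}(x)$ at every parameter value. It remains to show that $U \to \mathsf{Beta}(\nu,d)$ in distribution as $a \to 0$ with $n$ fixed.

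In this limit the variables $-a\log(X_{ij}/\mu_j)$ converge jointly to independent standard exponentials $E_{ij}$, and $aX_{ij}/\mu_j \to 0$ in mean. Also, $\log\bar X_j$ is within $\log n$ of $\max_i\log X_{ij}$. Therefore
\[ (NaS,\,NaV) \to \Bigl(\sum_{i,j}\bigl(E_{ij}-\min_lE_{lj}\bigr),\ \sum_{j \le d}n\min_lE_{lj}\Bigr) \]
in distribution. By lack of memory, the two limits are independent unit-scale gamma variables with shapes $\nu$ and $d$. So $S/T \to \mathsf{Beta}(\nu,d)$, and $S \to \infty$ in probability. Since $s\hat a(s) \to 1$, we have $\log U=\{1+o_\prob(1)\}\log(S/T)$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gamma}]
By Theorem~\ref{thm:gamma}, $H_n^\phi$ is the survival function of $2N\log(1+\Gamma_d/\Gamma_\nu)$, where $\Gamma_d$ and $\Gamma_\nu$ are independent unit-scale gamma variables with shapes $d$ and $\nu$. Since $N/\nu \to 1$, it converges uniformly to $\bar F_{2d}$.

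For extension we check \eqref{eq:tail}. The statistic $\W_n(\theta)$ is the sum of the profile statistic for all $m$ means and the likelihood ratio statistic for $a$ with the means known. By Theorem~\ref{thm:gamma}, the first is at least $\epsilon n$ with probability at most $\mathsf{B}_{\nu,m}(e^{-\epsilon/(2m)})$, which tends to 0. The second comes from a one-parameter exponential family. By Chernoff's bound on each side, it is at least $\epsilon n$ with probability at most $2e^{-\epsilon n/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cond}]
The conditional law of $U$ given $T$ is continuous and free of the parameters, so $\pi^\CO_{X^n}(\Phi)$ is uniformly distributed. We have $U=1$ at $\hat\phi$ and $U<1$ elsewhere. So the contour is 1 at $\hat\phi$, and the strict inequality follows from Lemma~\ref{lem:cond} and Theorem~\ref{thm:gamma}.

For efficiency, write $b_n=k/K$. The two bounds in Lemma~\ref{lem:key} imply that $b_n/N \to \hat a$ locally uniformly on $(0,\infty)$. Let $t_n \to t>0$. Given $T=t_n$, the density of $NV$ at $x \in (0,Nt_n)$ is proportional to
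\[ N^{d/2-1}h(x/N)\,\frac{k(t_n-x/N)}{k(t_n)} = N^{d/2-1}h(x/N)\,\frac{b_n(t_n-x/N)}{b_n(t_n)}\exp\Bigl(-\int_{t_n-x/N}^{t_n}b_n\Bigr). \]
This converges to a positive multiple of $x^{d/2-1}e^{-\hat a(t)x}$. For $x \le Nt_n/2$ it is bounded by $Cx^{d/2-1}e^{-cx}$, with constants $c,C>0$. Its integral over $x>Nt_n/2$ is $O\{N^{d/2}K(t_n/2)/k(t_n)\}$, which is exponentially small. By dominated convergence, the conditional law of $2\hat a(t)NV$ tends to $\chisq(d)$, and so does that of $W_n=2N\int_{t_n-V}^{t_n}\hat a$.

The conditional survival function of $W_n$ thus tends to $\bar F_d$ uniformly, for $T$ in compact subsets of $(0,\infty)$. Finally, $T(X^n,\phi_n^z)$ tends in probability to $g'(a)>0$ at the true shape $a$, locally uniformly in $z$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:finite}}

Let $Y_x$ be the cell counts, let $\bar p=Y/n$, and write $pf=\sum_xp(x)f(x)$. Let $\A$ be the space of functions on $\XX$ that are affine in $u$. The Kullback--Leibler divergence is at most the chi-square divergence, so
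\begin{equation}
\label{eq:kl}
\E_\theta\,\KL(\bar p,p_\theta) \le (|\XX|-1)/n \quad \text{for all $\theta$}.
\end{equation}
As $\W_n(\theta) \le 2n\KL(\bar p,p_\theta)$, condition \eqref{eq:tail} holds, and the claim about extension follows.

\subsubsection*{Part (a)}

Take any convergent sequence $\phi_n$ and any sequence $\lambda_n$, and sample from $p_n=p_{\phi_n,\lambda_n}$. It suffices to find a subsequence along which $W_n(\phi_n) \to \chisq(1)$ in distribution. Choose one on which $p_n \to p_\infty$ and a single vertex $v$ maximizes $\lambda_n^\top u$ over the polytope. Then $p_\infty>0$ on $u^{-1}(v)$.

Define $\I(p)=\min_{A \in \A}p(t-A)^2$. Every $A \in \A$ is constant on $u^{-1}(v)$, so \eqref{eq:V} gives $\I(p_\infty)>0$. The function $\I$ is continuous on the closed simplex. It is upper semicontinuous as an infimum of linear functions, and lower semicontinuous because $p' \ge (1-\epsilon)p$ for all $p'$ near $p$.

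We use the standard description of extended maximum likelihood estimates \citep[Ch.~9]{bn1978}. Let $F$ be the face of the polytope that contains $\bar pu$ in its relative interior. For each $\phi$, the supremum of the likelihood over $\lambda$ is the likelihood of a distribution $\hat p_\phi$ with support $u^{-1}(F)$. On that set $\hat p_\phi=c\,e^{\phi t+A}$ for some $A \in \A$, and $\hat p_\phi u=\bar pu$. Implicit differentiation within the family on $u^{-1}(F)$ shows that the profile log-likelihood $\ell$ satisfies
\[ \ell'(\phi)=n(\bar p-\hat p_\phi)t, \qquad \ell''(\phi)=-n\I(\hat p_\phi). \]
For a constant $C$ depending only on $t$,
\begin{equation}
\label{eq:klfit}
\KL(\bar p,\hat p_\phi) \le \KL(\bar p,p_{\phi,\lambda_n}) \le \KL(\bar p,p_n)+C|\phi-\phi_n|.
\end{equation}
Hence $\hat p_\phi \to p_\infty$ and $\ell''(\phi)/n \to -\I(p_\infty)$ in probability, uniformly for $|\phi-\phi_n| \le n^{-1/4}$.

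Now put $\hat p=\hat p_{\phi_n}$. Let $f=t-A_\infty$, where $A_\infty$ attains the minimum in $\I(p_\infty)$, so that $p_\infty(fA)=0$ for all $A \in \A$. Since $(\bar p-\hat p)A_\infty=0$,
\[ n^{-1/2}\ell'(\phi_n)=n^{1/2}(\bar p-p_n)f-n^{1/2}(\hat p-p_n)f. \]
The first term tends to $\mathsf{N}\{0,\I(p_\infty)\}$ by Lindeberg's theorem.

We show that the second term vanishes. By \eqref{eq:kl}, \eqref{eq:klfit}, and the triangle inequality for Hellinger distance, $\hat p^{1/2}-p_n^{1/2}=O_\prob(n^{-1/2})$ in every cell. In cells where $p_\infty=0$, this gives $\hat p-p_n=o_\prob(n^{-1/2})$. In the other cells, with probability tending to 1, $\log(\hat p/p_n)$ agrees with some $\hat A \in \A$ and is $O_\prob(n^{-1/2})$, so that $\hat p-p_n=p_\infty\hat A+o_\prob(n^{-1/2})$ there. Therefore
\[ (\hat p-p_n)f=p_\infty(f\hat A)+o_\prob(n^{-1/2})=o_\prob(n^{-1/2}). \]
As $\ell$ is concave, its maximizer lies within $O_\prob(n^{-1/2})$ of $\phi_n$, and
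\[ W_n(\phi_n)=\ell'(\phi_n)^2/\{n\I(p_\infty)\}+o_\prob(1) \to \chisq(1). \]
This proves (a), and efficiency follows from \eqref{eq:H}.

\subsubsection*{Parts (b) and (c)}

Let $t$ be constant on $u^{-1}(v_0)$ for a vertex $v_0$. Choose $\xi$ so that $v \mapsto \xi^\top v$ is one-to-one on $u(\XX)$ and is minimized at $v_0$. List $u(\XX)$ as $v_0,v_1,\ldots$ in increasing order of $\xi^\top v$. Let $j$ be the first index such that $t$ agrees with no member of $\A$ on $u^{-1}\{v_0,\ldots,v_j\}$. It exists by minimality of the family, and $j \ge 1$. Partition $\XX$ into
\[ B=u^{-1}\{v_0,\ldots,v_{j-1}\}, \qquad C=u^{-1}(v_j), \qquad Z=\XX \setminus (B \cup C). \]
Choose $A_0 \in \A$ so that $f=t-A_0$ vanishes on $B$. There are two cases.
\begin{itemize}
\item[I.] $v_j$ is in the affine hull of $v_0,\ldots,v_{j-1}$. Here we use only that $f$ is not identically zero on $C$.
\item[II.] $v_j$ is outside that hull. Then some $A_1 \in \A$ equals 0 on $B$ and 1 on $C$, and the definition of $j$ forces $f$ to be non-constant on $C$.
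\end{itemize}
Let $q$ be the probability vector on $C$ with $q_x \propto c(x)e^{\Phi t(x)}$, and let $\kappa(\psi)=\log\sum_Cq_xe^{\psi f(x)}$. For $\mu>0$ and a vector of counts $y$ on $C$, define
\[ l_\psi(y)=\psi\sum_Cy_xf(x)-\begin{cases} \mu\{e^{\kappa(\psi)}-1\} & \text{in Case I}, \\ \kappa(\psi)\sum_Cy_x & \text{in Case II}. \end{cases} \]
Let $Y^*_x \sim \pois(\mu q_x)$, $x \in C$, be independent, and set
\[ L_\mu=\sup_\psi l_\psi(Y^*), \qquad H_*(w)=\sup_{\mu>0}\prob(2L_\mu>w). \]

\begin{lem}
\label{lem:limit}
If $\phi_n \to \Phi$, then $\liminf_nH_n^{\phi_n}(w) \ge H_*(w)$ for every $w>0$.
\end{lem}

\begin{proof}
Fix $\mu$. Take $\lambda_n=-s_n\xi$, with $s_n \to \infty$ chosen so that the expected counts $m_x=np_{\phi_n,\lambda_n}(x)$ tend to $\mu q_x$ on $C$. By the ordering of the $v_i$, they tend to $\infty$ on $B$ and to 0 on $Z$. The counts on $C$ converge in distribution to $Y^*$, and those on $Z$ are all zero with probability tending to 1.

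For a function $\zeta$ on $\XX$, put
\[ M(\zeta)=\sum_x\bigl[Y_x\zeta(x)-m_x\{e^{\zeta(x)}-1\}\bigr]. \]
Maximizing over an additive constant in $\zeta$ recovers the multinomial log-likelihood ratio. So
\[ \tfrac12W_n(\phi_n)=\sup_{\psi \in \RR,\,A \in \A}M(\psi f+A)-\sup_{A \in \A}M(A). \]
Choose $\hat A \in \A$ within $1/n$ of the last supremum, and put $\hat m=me^{\hat A}$.

Let $\dev(y,m)=y\log(y/m)-y+m$. This is non-negative, is at most $(y-m)^2/m$, and equals $y\,\delta(m/y)$ for $y>0$. Since $M(\hat A) \ge -1/n$,
\[ \sum_x\dev(Y_x,\hat m_x) \le \sum_x\dev(Y_x,m_x)+1/n=O_\prob(1). \]
It follows that $\hat A \to 0$ in probability on $B$. In Case~I, affine dependence gives $\hat A \to 0$ on $C$ as well. In Case~II, we work on the event that some count on $C$ is positive. The same bound then shows that the constant value of $\hat A$ on $C$ is $O_\prob(1)$.

In both cases, a fixed linear extension of $\hat A$ from $B \cup C$ yields an $A' \in \A$ that agrees with $\hat A$ there and is $O_\prob(1)$ on all of $\XX$. When the counts on $Z$ vanish,
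\[ \sum_Z\hat m_x-\sum_Zm_xe^{A'(x)}=M(A')-M(\hat A) \le 1/n. \]
So $\sum_Z\hat m_x=o_\prob(1)$. Thus, for any fixed $\zeta$ in the span of $f$ and $\A$ that vanishes on $B$,
\[ \tfrac12W_n(\phi_n) \ge M(\hat A+\zeta)-M(\hat A)-1/n=\sum_C\bigl[Y_x\zeta(x)-\hat m_x\{e^{\zeta(x)}-1\}\bigr]+o_\prob(1). \]

In Case~I take $\zeta=\psi f$, and use $\hat m_x \to \mu q_x$ on $C$. In Case~II take $\zeta=\psi f-\kappa(\psi)A_1$. Then $\sum_Cq_x\{e^{\zeta(x)}-1\}=0$ and $\hat m_x=\{q_x+o(1)\}\sum_C\hat m$ on $C$, so the terms in $\hat m$ sum to $o_\prob(1)$. Either way,
\[ \tfrac12W_n(\phi_n) \ge l_\psi(Y)+o_\prob(1) \quad \text{for each fixed $\psi$}. \]
This also holds on the event set aside in Case~II, where $l_\psi(Y)=0$. For each count vector $y$ with $2\sup_\psi l_\psi(y)>w$, pick a $\psi$ with $2l_\psi(y)>w$. Summing over these $y$ and applying Fatou's lemma gives $\liminf_nH_n^{\phi_n}(w) \ge \prob(2L_\mu>w)$.
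\end{proof}

\begin{lem}
\label{lem:heavy}
$\limsup_{\tau \to \infty}\tau^{1/2}e^\tau H_*(2\tau)=\infty$.
\end{lem}

\begin{proof}
{\em Case I.} Multiplying $f$ by a non-zero constant does not change $L_\mu$, so assume $\max_Cf=f(x_0)=1$. Take $\mu=e^{-1-\tau}$ and $\psi=1+\tau$. With probability $\mu q_{x_0}e^{-\mu}$, the count at $x_0$ is 1 and the others are 0. On this event, $L_\mu \ge \psi-\mu(e^\psi-1)>\tau$. So $H_*(2\tau) \ge q_{x_0}e^{-2-\tau}$, which suffices.

{\em Case II.} Adding a constant to $f$ on $C$ does not change $L_\mu$, so assume $\max_Cf=0$. Put $I=-\log q\{f=0\}>0$, and let $\gamma$ be the smallest non-zero value of $|f|$ on $C$. Let $Y_+$ be the total of the counts $Y^*_x$, and let $Y_-$ be their total over $\{f<0\}$.

Since $\psi f(x)-\kappa(\psi) \le -\log q\{f=f(x)\}$ for all $\psi$, we have $L_\mu \le IY_++O(Y_-)$. The choice $\psi=\gamma^{-1}\log\mu$ gives $L_\mu \ge IY_+-O(Y_+/\mu+Y_-\log\mu)$. So, for large $\mu$,
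\[ |L_\mu-I\mu| \le 2I\mu^{1/2} \quad\text{on}\quad \Omega=\{|Y_+-\mu| \le \mu^{1/2},\ Y_- \le 2\mu^{1/3}\}. \]
Suppose the lemma is false. Then $\prob(L_\mu>\tau)=O(\tau^{-1/2}e^{-\tau})$ as $\tau \to \infty$, uniformly in $\mu$. Cover the range of $L_\mu$ on $\Omega$ by $O(\mu^{1/2})$ unit intervals. Each contributes $O(\mu^{-1/2})$ to $\E(e^{L_\mu};\Omega)$, so this expectation stays bounded as $\mu \to \infty$.

On the other hand, $e^{L_\mu} \ge e^{l_\psi}$, and $e^{l_\psi}$ is the density of the law $\mathsf{Q}_\psi$ under which the counts are independent Poisson with means $\mu q_xe^{\psi f(x)-\kappa(\psi)}$. Under this law $Y_+$ is still $\pois(\mu)$. Given $\beta \in (0,1/3)$ and large $\mu$, continuity allows us to choose $\psi$ so that $Y_-$ has mean $\mu^\beta$. For $\Omega_\beta=\Omega \cap \{\mu^\beta/2 \le Y_- \le 2\mu^\beta\}$, we then have
\[ \E(e^{L_\mu};\Omega_\beta) \ge \mathsf{Q}_\psi(\Omega_\beta) \to F_1(1)>1/2. \]
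For any finite set of values of $\beta$, the events $\Omega_\beta$ are eventually disjoint. Hence $\E(e^{L_\mu};\Omega) \to \infty$, a contradiction.
\end{proof}

Because $\bar F_1(2\tau) \sim (\pi\tau)^{-1/2}e^{-\tau}$, Lemmas~\ref{lem:limit} and~\ref{lem:heavy} prove (b). To see that efficiency fails, choose $0<w'<w$ and $\eta>0$ with $H_*(w)>\bar F_1(w')+2\eta$. The event $w' \le W_n(\Phi) \le w$ has positive limiting $\prob_\Theta$-probability, by Wilks's theorem. On it, for large $n$,
\[ \pi^\PR_{X^n}(\Phi) \ge H_n^\Phi(w) \ge \bar F_1\{W_n(\Phi)\}+\eta. \]

For (c), every fiber of $u$ is a single point. So \eqref{eq:V} fails, and Case~II cannot occur. Then $L_\mu=Y^*\log(Y^*/\mu)-Y^*+\mu$ with $Y^* \sim \pois(\mu)$, and this is at least $\mu$ if $Y^*=0$ or $Y^* \ge e\mu$. Hence $H_*(2\tau) \ge e^{-\mu}+\prob\{\pois(\mu) \ge e\mu\}$ for every $\mu>\tau$. Letting $\mu \downarrow \tau$ gives \eqref{eq:poisson}. \qed

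\begin{thebibliography}{99}

\bibitem[Andrews and Guggenberger(2009)]{ag2009}
Andrews, D.~W.~K. and Guggenberger, P. (2009). Hybrid and size-corrected subsampling methods. {\em Econometrica}, 77:721--762.

\bibitem[Barndorff-Nielsen(1978)]{bn1978}
Barndorff-Nielsen, O. (1978). {\em Information and Exponential Families in Statistical Theory}. Wiley.

\bibitem[Basu(1977)]{basu1977}
Basu, D. (1977). On the elimination of nuisance parameters. {\em J. Amer. Statist. Assoc.}, 72:355--366.

\bibitem[Berger and Boos(1994)]{bb1994}
Berger, R.~L. and Boos, D.~D. (1994). P values maximized over a confidence set for the nuisance parameter. {\em J. Amer. Statist. Assoc.}, 89:1012--1016.

\bibitem[Dufour(1997)]{dufour1997}
Dufour, J.-M. (1997). Some impossibility theorems in econometrics with applications to structural and dynamic models. {\em Econometrica}, 65:1365--1387.

\bibitem[Grice and Bain(1980)]{grice1980}
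Grice, J.~V. and Bain, L.~J. (1980). Inferences concerning the mean of the gamma distribution. {\em J. Amer. Statist. Assoc.}, 75:929--933.

\bibitem[Jensen(1986)]{jensen1986}
Jensen, J.~L. (1986). Inference for the mean of a gamma distribution with unknown shape parameter. {\em Scand. J. Statist.}, 13:135--151.

\bibitem[Kang and Shin(2004)]{kang2004}
Kang, S.-H. and Shin, D.~W. (2004). The size of the chi-square test for the Hardy--Weinberg law. {\em Human Heredity}, 58:10--17.

\bibitem[Loh(1989)]{loh1989}
Loh, W.-Y. (1989). Bounds on the size of the $\chi^2$-test of independence in a contingency table. {\em Ann. Statist.}, 17:1709--1722.

\bibitem[Loh and Yu(1993)]{lohyu1993}
Loh, W.-Y. and Yu, X. (1993). Bounds on the size of the likelihood ratio test of independence in a contingency table. {\em J. Multivariate Anal.}, 45:291--304.

\bibitem[Martin(2023)]{martin2023}
Martin, R. (2023). Valid and efficient imprecise-probabilistic inference with partial priors, III. Marginalization. arXiv:2309.13454.

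\bibitem[Martin and Liu(2013)]{imbasics}
Martin, R. and Liu, C. (2013). Inferential models: a framework for prior-free posterior probabilistic inference. {\em J. Amer. Statist. Assoc.}, 108:301--313.

\bibitem[Martin and Williams(2025)]{mw2025}
Martin, R. and Williams, J.~P. (2025). Asymptotic efficiency of inferential models and a possibilistic Bernstein--von Mises theorem. {\em Internat. J. Approx. Reason.}; arXiv:2412.15243.

\bibitem[Raner(2026)]{raner2026}
Raner, M. (2026). Efficiency of valid inferential models: Choquet-risk optimal possibility measures, and direct comparisons. arXiv:2606.30229.

\bibitem[Silvapulle(1996)]{silvapulle1996}
Silvapulle, M.~J. (1996). A test in the presence of nuisance parameters. {\em J. Amer. Statist. Assoc.}, 91:1690--1693.

\end{thebibliography}

\end{document}
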